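# The limit distribution of the epidemic change-point test for a multidimensional parameter

Claude

*Autonomous unpublished manuscript*

**Abstract**: Under the null hypothesis, the epidemic change-point statistic for a $d$-dimensional parameter converges to the squared diameter $Q_d$ of a Brownian bridge in $\mathbb R^d$. This is Kuiper's distribution for $d=1$, and no formula is known for $d\ge2$. We determine both of its tails. The main result is that, as $x\to0$,
$$\log \mathbb P(Q_d\le x)=-\frac{2j^2}{x}+\frac{c_d+o(1)}{x^{(d-1)/(d+1)}},\qquad 0<c_d<\infty,$$
where $j$ is a Bessel zero. The second term is produced by the bodies of constant width, and it rules out a series of the Kuiper or Kiefer type. For $d=2$, the constant is identified through the ground state of a quartic oscillator. For the upper tail, we prove an explicit and asymptotically exact bound. It gives critical values without simulation, and shows that the tabulated ones are far above the true quantiles.

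## 1 Introduction

Consider an affine causal time series
$$X_t=M_\theta(X_{t-1},X_{t-2},\ldots)\,\xi_t+f_\theta(X_{t-1},X_{t-2},\ldots),$$
with iid innovations $(\xi_t)$ and a parameter $\theta\in\mathbb R^d$ (Bardet and Wintenberger (2009)). From $X_1,\ldots,X_n$, one wishes to decide between

- H$_0$: the parameter is constant;
- H$_1$: the parameter takes another value on an unknown interval, and then returns to its initial value.

Diop and Kengne (2021a) built a statistic $\widehat Q_n$ from quasi-maximum likelihood estimators. Its limit in distribution under H$_0$ is
$$Q_d=\sup_{0\le\tau_1<\tau_2\le1}\|W_d(\tau_1)-W_d(\tau_2)\|^2, \tag{1.1}$$
where $W_d$ is a $d$-dimensional Brownian bridge. The same limit occurs for count series (Diop and Kengne (2021b)). It does not depend on the model, and the calibration of these tests rests on it.

Two neighbouring distributions are classical. For $d=1$, the formula of Kuiper (1960) reads
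$$\mathbb P(Q_1\le x)=1-2\sum_{k\ge1}(4k^2x-1)e^{-2k^2x}=\sqrt2\,\pi^{5/2}x^{-3/2}\sum_{k\ge1}k^2e^{-\pi^2k^2/(2x)}. \tag{1.2}$$
For a single change-point, the limit is $\sup_\tau\|W_d(\tau)\|^2$, and Kiefer (1959) obtained a series $x^{-d/2}\sum_k a_ke^{-b_k/x}$ in every dimension. It is natural to ask whether $Q_d$ has a formula of the same kind.

Little is known about Brownian diameters when $d\ge2$. Even for the mean, only bounds are available; see McRedmond and Xu (2017) and Panzo and Socher (2024). Upper tails of related statistics have been approximated by the methods of Piterbarg (1996); see Jarušková and Piterbarg (2011). For the lower tail, the leading term of the logarithm follows from the approach of Donsker and Varadhan (1977), with the Faber–Krahn and isodiametric inequalities; see Khoshnevisan (1992) for first-order results on the Brownian convex hull.

The closest work on the next order comes from statistical mechanics. For the critical droplet of the planar Widom–Rowlinson model, den Hollander *et al.* (2026) bound a surface correction with exponent $1/3$. They conjecture its constant in terms of a *parabolic interface model*, and prove the conjecture subject to three conditions. The same model appears below. Its parabolic scaling is also that of random polytopes (Calka *et al.* (2013)).

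In this paper, we obtain the second-order term of the lower tail of $Q_d$, with its constant, for every $d\ge2$. This answers the question above in the negative. We reduce the planar interface model to a Schrödinger equation, which identifies the constant for $d=2$. We also prove a bound on the upper tail that can replace an exact formula for the purpose of testing. We do not obtain a closed form for the whole distribution, and for $d\ge3$ the constant is characterized only as a limit.

Section 2 defines the constants and lists the classical results that are used. The theorems are stated in Section 3. Section 4 applies them to the calibration of the test, and Section 5 contains the proofs.

## 2 Notations and the parabolic interface model

Unless stated otherwise, $d\ge2$ and $m=d-1$. We write:

- $\mathbb B$ and $\mathbb S$ for the closed unit ball and the unit sphere of $\mathbb R^d$, and $\omega$ for the area of $\mathbb S$;
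- $|A|$ for the volume of a set $A$, or for its area if $A\subset\mathbb S$;
- $j$ for the first positive zero of the Bessel function $J_{d/2-1}$, $\lambda=j^2/2$ and $\rho=j^2/\omega$;
- $p^K_t$, $\lambda_K$ and $\varphi_K$ for the Dirichlet heat kernel, the first eigenvalue and the positive $L^2$-normalized first eigenfunction of $-\frac12\Delta$ in the interior of a convex body $K$, with $\varphi_K=0$ outside $K$;
- $\Pi_s$ for a Poisson process of intensity $s$ on $\mathbb R^d$.

Thus $\lambda_{\mathbb B}=\lambda$, and Rellich's identity gives $\|\nabla\varphi_{\mathbb B}\|^2=2\rho$ on $\mathbb S$.

For a finite diffuse measure $\mu$, we call $\sum_{k\ge0}\mu^{\otimes k}/k!$ the *weight* with intensity $\mu$. It is a measure on finite sets, equal to the Poisson law multiplied by the exponential of the mass of $\mu$. It increases with $\mu$. Restricting it to the subsets of a region amounts to restricting $\mu$ to that region.

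**The interface model.** A pair $(A,A')$ of finite subsets of $\mathbb R^m\times\mathbb R$ is *compatible* if
$$y-y'\le\tfrac12\|x-x'\|^2\qquad\text{for all }(x,y)\in A,\ (x',y')\in A'.$$
Let $A,A'$ be independent Poisson processes of intensity one on $\Lambda=[0,L]^m\times[-M,M]$, and set
$$\Xi(L,M)=e^{|\Lambda|}\,\mathbb P\big((A,A')\text{ is compatible}\big). \tag{2.1}$$
Equivalently, $\Xi(L,M)$ is $e^{-|\Lambda|}$ times the weight of the compatible pairs. Define
$$\kappa(M)=\lim_{L\to\infty}L^{-m}\log\Xi(L,M),\qquad \kappa_d=\lim_{M\to\infty}\kappa(M). \tag{2.2}$$
Lemma 5.1 shows that these limits exist and that $0<\kappa_d<\infty$.

**The planar constant.** For $\tau\ge0$, let $e(\tau)$ be the lowest eigenvalue in $L^2(\mathbb R)$ of
$$-\frac{d^2}{dv^2}+\frac14\Big(\tau+\frac{v^2}2\Big)^2-\frac32v. \tag{2.3}$$
The function $e$ is continuous, strictly increasing and unbounded. The trial function $\exp(-(v-7/6)^2/2)$ gives $e(1.1)<0$. Hence $e$ has a unique zero $\tau^*$, and $\tau^*>1.1$.

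**Classical results.** The proofs use the following facts.

**F1** (Bronshtein (1976)). For $0<\varepsilon\le1$, there is a family of at most $\exp(C\varepsilon^{-m/2})$ convex bodies such that every nonempty compact convex set $S\subset2\mathbb B$ satisfies $S\subset\operatorname{int}K\subset S+\varepsilon\mathbb B$ for some member $K$. The convex $1$-Lipschitz functions from $[0,1]^m$ to $[-1,1]$ have a uniform $\varepsilon$-net whose cardinality obeys the same bound.

**F2** (isodiametric and Faber–Krahn inequalities). A compact convex set of diameter at most $2$ has volume at most $|\mathbb B|$, with equality only for balls. For every convex body $K$,
$$\lambda_K\ge\lambda\,(|K|/|\mathbb B|)^{-2/d}\ge\lambda-\rho\,(|K|-|\mathbb B|).$$
The last inequality follows from the convexity of $v\mapsto v^{-2/d}$.

**F3** (Groemer (1996), Chapter 5; Schneider (2014), Chapter 7). Let $H=\sum_{k\ge0}H_k$ be the expansion in spherical harmonics of the support function of a convex body $K$. Then $H_1(u)=\langle p,u\rangle$ for some $p\in K$. With $L^2$ norms taken for the uniform probability on $\mathbb S$,
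$$\sum_{k\ge0}\Big(1-\frac{k(k+d-2)}{d-1}\Big)\|H_k\|_2^2\ \ge\ (|K|/|\mathbb B|)^{2/d}.$$
The left side is the mixed volume $V(K,K,\mathbb B,\ldots,\mathbb B)$ divided by $|\mathbb B|$, and the inequality is a case of the Aleksandrov–Fenchel inequalities.

**F4** (Vervaat (1979); Majumdar *et al.* (2008), after Poisson summation). The range of $W_1$ and the time, modulo one, from its minimum to its maximum have joint density $\sqrt{2\pi}\,g_r(t)g_r(1-t)$, where
$$g_r(t)=\frac{2}{\sqrt{2\pi t^3}}\sum_{k\ge0}\Big(\frac{(2k+1)^2r^2}{t}-1\Big)e^{-(2k+1)^2r^2/(2t)}.$$

## 3 Limit distribution and asymptotic results

The main result concerns the small values of $Q_d$.

**Theorem 3.1** *For every $d\ge2$, as $x\to0$,*
$$\log\mathbb P(Q_d\le x)=-\frac{2j^2}{x}+\big(\kappa_d+o(1)\big)\,\frac\omega2\Big(\frac{2j^2}{\omega x}\Big)^{\frac{d-1}{d+1}}, \tag{3.1}$$
*where $\kappa_d\in(0,\infty)$ is given by (2.2). The same expansion holds for the squared diameter of a $d$-dimensional Brownian motion on $[0,1]$.*

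In particular, there are no constants $a,b,c$ such that $\mathbb P(Q_d\le x)\sim cx^ae^{-b/x}$. The series of Kuiper and Kiefer both have this behaviour, so they have no analogue for $Q_d$ when $d\ge2$.

The exponent has a simple explanation. A set of diameter $2$ need not fit in a unit ball: it may bulge in one direction if it is dented in the opposite one. A bulge of height $\delta$ has width $\sqrt\delta$. A confined path of duration $t$ visits it when $t\delta^{(d+1)/2}$ is of order one. The sphere has room for about $t^{(d-1)/(d+1)}$ such bulges, and each contributes a bounded entropy.

The next theorem identifies this entropy in the plane.

**Theorem 3.2** *We have $\kappa_2=\tau^*$. Consequently, with $j=2.4048\ldots$,*
$$\log\mathbb P(Q_2\le x)=-\frac{2j^2}{x}+\big(\tau^*+o(1)\big)\Big(\frac{\pi^2j^2}{x}\Big)^{1/3}\qquad\text{as }x\to0.$$

For the upper tail, let $Z$ be a standard normal variable and define
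$$k_d(v)=\frac{2\omega}{(2\pi)^{m/2}}\,\frac{e^{-2v}}{v}\;\mathbb E\Big[(4v+Z^2)^{m/2}\big((v-1)(4v+Z^2)+1\big)\Big].$$

**Theorem 3.3** *For every $d\ge2$ and every $x\ge3$,*
$$\mathbb P(Q_d>x)\le1.0002\int_x^\infty k_d(v)\,dv. \tag{3.2}$$
*Moreover, as $x\to\infty$,*
$$\mathbb P(Q_d>x)\sim\int_x^\infty k_d(v)\,dv\sim4\omega\Big(\frac2\pi\Big)^{\frac{d-1}2}x^{\frac{d+1}2}e^{-2x}. \tag{3.3}$$

The bound (3.2) counts local maxima, an idea used for smooth Gaussian fields by Azaïs and Wschebor (2008).

## 4 Some numerical results

### 4.1 Critical values

For odd $d$, the expectation in $k_d$ is a polynomial in $v$. We integrate it after dropping the term in $1/v$, which is negative for $d=3,5$. For even $d$, we apply the Cauchy–Schwarz inequality between the two neighbouring odd dimensions. For $x\ge3$, this gives $\mathbb P(Q_d>x)\le1.0002\,P_d(x)e^{-2x}$, where
$$P_1=8x-2,\qquad P_3=32x^2+16x+6,\qquad P_5=\tfrac13(128x^3+160x^2+168x+58),$$
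$$P_2=\sqrt{\pi P_1P_3/2},\qquad P_4=\sqrt{3\pi P_3P_5/8}.$$

Table 1 lists the resulting thresholds, rounded upwards. It also shows the simulated 5% values in Table 1 of Diop and Kengne (2021b), to which Diop and Kengne (2021a) refer.

*Table 1: Thresholds with asymptotic level at most $\alpha$, and the tabulated 5% values.*

| | $d=2$ | $d=3$ | $d=4$ | $d=5$ |
|---|---|---|---|---|
| $\alpha=0.10$ | 3.64 | 4.44 | 5.14 | 5.78 |
| $\alpha=0.05$ | 4.07 | 4.87 | 5.58 | 6.23 |
| $\alpha=0.01$ | 5.03 | 5.85 | 6.58 | 7.24 |
| Tabulated 5% value | 5.690 | 8.948 | 11.708 | 14.471 |
| Bound on its asymptotic level | $3.2\cdot10^{-3}$ | $4.6\cdot10^{-5}$ | $1.4\cdot10^{-6}$ | $3.9\cdot10^{-8}$ |

Thus the tabulated values are not the 95% quantiles of $Q_d$. This statement concerns the limit only. The empirical sizes reported by Diop and Kengne (2021a) for $n\le1000$ are near 5%, which suggests that $\widehat Q_n$ may approach its limit slowly.

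### 4.2 Real data example

For the carbon monoxide series of Vitória, Diop and Kengne (2021a) found $\widehat Q_n=6.61$ with $d=2$, and rejected H$_0$ at the 5% level. By (3.2), the asymptotic $p$-value is below $6.4\cdot10^{-4}$. The tabulated 1% value, $7.320$, would not have led to rejection.

## 5 Proofs of the main results

The letters $c$ and $C$ denote positive constants that may change from line to line.

### 5.1 Proof of Theorem 3.1

We first study the interface model. We then solve the analogue of Theorem 3.1 for a Poisson process, and finally transfer the result to Brownian paths.

**Lemma 5.1** *The limits in (2.2) exist, and $0<\kappa_d<\infty$. For $1\le R\le L^2$,*
$$\kappa(M)\le\frac{\log\Xi(L,M)}{L^m}\le\kappa(M)+C\Big(R^{-m/2}+\frac{R^{3/2}}L+\frac{\log(2+M)}{L^m}\Big). \tag{5.1}$$
*In particular, $L^{-m}\log\Xi(L,M)\to\kappa_d$ when $L,M\to\infty$ with $\log M=o(L)$.*

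**Proof.** A cube of side $L'$ contains $\lfloor L'/L\rfloor^m$ disjoint cubes of side $L$, and compatibility passes to subsets. The probability in (2.1) for $L'$ is therefore at most the $\lfloor L'/L\rfloor^m$-th power of that for $L$. Hence $\kappa(M)$ exists and equals $\inf_LL^{-m}\log\Xi(L,M)$. This is the first inequality in (5.1).

Let $M'>M$. In $\Xi(L,M')$, keep only the pairs such that
$$A\text{ lies below height }M\quad\text{and}\quad A'\text{ lies above height }-M. \tag{5.2}$$
The points of $A$ below $-M$ and those of $A'$ above $M$ are then unconstrained. Their weight compensates exactly for the change in $e^{-|\Lambda|}$. So these pairs contribute $\Xi(L,M)$, and $\kappa(M)$ is nondecreasing.

For $u\in[0,L]^m$, put
$$h_A(u)=\max_{(x,y)\in A}\big(y-\tfrac12\|x-u\|^2\big).$$
Compatibility means that $A'$ lies above the graph of $h_A$. Thus $\Xi(L,M)=\mathbb Ee^{V}$, where $V$ is the volume of the part of $\Lambda$ above this graph. A point at height $M-y$ belongs to that part with probability at least $\exp(-Cy^{1+m/2})$. Jensen's inequality gives $\kappa(M)>0$.

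We now prove the second inequality in (5.1). Let $\bar h_A=\max(h_A,-M)$. The function $\bar h_A(u)+\|u\|^2/2$ is convex and $\sqrt mL$-Lipschitz. Subtract the integer part of its value at $0$, rescale, and apply F1. We obtain a family $\mathcal N$ of continuous functions with values in $[-M,M]$ such that
$$\log\operatorname{Card}\mathcal N\le CL^mR^{-m/2}+\log(2M+2),$$
and such that each $A$ satisfies $b\le\bar h_A\le b+R$ for some $b\in\mathcal N$. Set
$$a(x)=\min\Big\{M,\ \min_u\big(b(u)+R+\tfrac12\|x-u\|^2\big)\Big\},$$
so that
$$a(x)-b(x')\le R+\tfrac12\|x-x'\|^2. \tag{5.3}$$
In a compatible pair, $A$ lies below the graph of $a$ and $A'$ lies above that of $b$. Let $\Xi_b$ be the contribution to $\Xi(L,M)$ of the pairs lying in these two regions, and choose $b$ so as to maximize it. Then
$$\Xi(L,M)\le\Xi_b\operatorname{Card}\mathcal N,\qquad \Xi_b\le\exp\int(a-b)\le e^{RL^m}.$$
Taking $R=1$ shows that $\kappa_d<\infty$.

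Next, lower $a$ by $R$ and raise $b$ by $R$ at all points within distance $\sqrt R$ of the boundary of the cube. The two regions lose a total volume at most $4mR^{3/2}L^{m-1}$. Since compatibility passes to subsets, $\log\Xi_b$ decreases by at most this amount.

Tile $[0,kL]^m$ with reflected copies of the modified regions, and let $x\mapsto\tilde x$ be the folding map onto $[0,L]^m$. It is $1$-Lipschitz. We claim that two points lying over different cubes are always compatible.

- If one of $x,x'$ is within $\sqrt R$ of the boundary of its cube, the modification removes the term $R$ from (5.3).
- Otherwise, in a coordinate where the cubes differ, $|x_i-x_i'|\ge|\tilde x_i-\tilde x_i'|+2\sqrt R$. Hence $\|x-x'\|^2\ge\|\tilde x-\tilde x'\|^2+4R$, and (5.3) suffices.

It follows that $\log\Xi(kL,M)\ge k^m(\log\Xi_b-4mR^{3/2}L^{m-1})$. Letting $k\to\infty$ gives (5.1). $\blacksquare$

We need partitions of the sphere. For small $\ell$, the upper hemisphere can be divided into $O(\ell^{-m})$ connected *cells* of diameter $O(\ell)$, all but $O(\ell^{1/2-m})$ of which are *regular*. A regular cell is the image of $[0,\ell]^m$ by a chart that distorts distances and areas by factors $1+O(\sqrt\ell)$.

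To see this, cut the upper half of the boundary of $[-1,1]^d$ into cubes of side of order $\sqrt\ell$. Map each of them to a parallelepiped by the differential, at its centre, of the radial projection onto $\mathbb S$. Cut this parallelepiped with a cubic grid of side $\ell$, carry the pieces back, and project them radially. The whole grid cubes give the regular cells. Together with their antipodes, the cells partition $\mathbb S$.

For $s>0$, define $\delta$ and $N$ by
$$s\delta(2\delta)^{m/2}=1,\qquad N=\frac\omega2(2\delta)^{-m/2}=\frac{\omega s\delta}2=\frac\omega2\Big(\frac s2\Big)^{\frac{d-1}{d+1}}. \tag{5.4}$$
Set
$$Z_s(K)=e^{s(|K|-|\mathbb B|)}\,\mathbb P\big(\operatorname{diam}(\Pi_s\cap K)\le2\big).$$
This is $e^{-s|\mathbb B|}$ times the weight, with intensity $s$, of the subsets of $K$ of diameter at most $2$. It increases with $K$.

**Lemma 5.2** *As $s\to\infty$:*

(i) $\liminf N^{-1}\log Z_s((1+M\delta)\mathbb B)\ge\kappa(M)$ *for every fixed $M>0$;*

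(ii) $\limsup N^{-1}\log Z_s(2\mathbb B)\le\kappa_d$.

**Proof of (i).** The points of $(1-M\delta)\mathbb B$ are within distance $2$ of all of $(1+M\delta)\mathbb B$. Their weight, multiplied by $e^{-s|\mathbb B|}$, is at least $e^{-2MN}$.

Write two points of the remaining shell as $ru$ and $-r'u'$, where $u,u'\in\mathbb S$, $r=1+\delta y$, $r'=1-\delta y'$ and $|y|,|y'|\le M$. Their squared distance is $(r+r')^2-rr'\|u-u'\|^2$. It is at most $4$ as soon as
$$y-y'\le(1-CM\delta)\,\frac{\|u-u'\|^2}{4\delta}, \tag{5.5}$$
and in particular when $\|u-u'\|\ge3\sqrt{M\delta}$.

Fix $\eta>0$, then a large $L$, and take $\ell=(1+2\eta)L\sqrt{2\delta}$. In each regular cell $U$, let $U^\circ$ be the image of the concentric cube of side $(1+\eta)L\sqrt{2\delta}$, parametrized by $[0,L]^m$. For $L$ large, the sets $\pm U^\circ$ are at mutual distances at least $3\sqrt{M\delta}$.

Allow shell points only over these sets. Require the points over $U^\circ$ and those over $-U^\circ$ to form a compatible pair, in the coordinates $y,y'$ above. For small $\delta$, (5.5) then shows that the diameter is at most $2$. By (5.4), the intensity in these coordinates is $(1+\eta)^m+o(1)\ge1$. Each regular cell thus contributes a weight at least
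$$e^{2ML^m}\,\Xi(L,M)\ge e^{L^m(2M+\kappa(M))}.$$
There are $(1+o(1))(1+2\eta)^{-m}NL^{-m}$ regular cells. Letting $\eta\to0$ proves (i).

**Proof of (ii).** *Step 1: the large-scale shape.* Consider the configurations whose convex hull has volume at most $|\mathbb B|-C_0\delta$. By F1, each lies in one of $e^{CN}$ bodies of volume at most $|\mathbb B|-C_0\delta+C\delta$. For a large constant $C_0$, they contribute at most one to $Z_s(2\mathbb B)$, and we discard them.

Take a remaining configuration. Let $H$ be its support function and $h(u)=(H(u)-H(-u))/2$. The diameter constraint gives $H\le1+h$ and $0\le H_0\le1$. Then F3 yields
$$\sum_{k\ge2}k^2\|H_k\|_2^2\le C\delta.$$
Translate the configuration by one of $O(\delta^{-d})$ vectors of $\delta\mathbb Z^d$, so that $\|H_1\|_2\le C\delta$. It now lies in $3\mathbb B$.

Fix an integer $k_0$. In the rest of this proof, the constants in $O(\cdot)$ may depend on $k_0$, but $C$ does not. Let $E$ be the space spanned by the odd harmonics of degree at most $k_0$. From a fixed $\delta$-net, of cardinality polynomial in $s$, choose $g\in E$ within $L^2$ distance $\delta$ of the projection of $h$ on $E$. Since $E$ is finite-dimensional, $g$ and its derivatives of any fixed order are $O(\sqrt\delta)$. The remainder $\chi=h-g$ is odd and $C$-Lipschitz, and
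$$\|\chi\|_2^2\le C\delta/k_0^2+\delta^2,\qquad\text{hence}\qquad\|\chi\|_\infty\le C\delta^{1/(d+1)}. \tag{5.6}$$

*Step 2: normal coordinates.* For small $\delta$, the functions $1+g$ and $\frac12+g$ are the support functions of smooth strictly convex bodies $K_1$ and $K_{1/2}$. The body $K_1$ has constant width $2$, so $|K_1|\le|\mathbb B|$. With $\nabla$ denoting the spherical gradient, set
$$\Psi(u,y)=g(u)u+\nabla g(u)+(1+y)u,\qquad u\in\mathbb S,\ y\ge-\tfrac12.$$
This map parametrizes the complement of $\operatorname{int}K_{1/2}$, and $y=0$ corresponds to $\partial K_1$. Its Jacobian is $J(u,y)=\det((1+y+g)I+\nabla^2g)$. Therefore, for $|y|\le\frac12$,
$$|J(u,y)-1-\gamma(u)|\le C|y|+O(\delta),\qquad\text{where }\gamma=\Delta_{\mathbb S}g+mg\in E. \tag{5.7}$$
The differential of $u\mapsto g(u)u+\nabla g(u)$ at a point $v$ takes its values in $v^\perp$. Taylor's formula thus gives
$$\langle\Psi(u,y),v\rangle=1+g(v)+y-\tfrac12\big(1+y+O(\sqrt\delta)\big)\|u-v\|^2. \tag{5.8}$$

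Take $L=(\log s)^2$ and $\ell=(1-L^{-3})L\sqrt{2\delta}$. Suppose that $\Psi(u,y)$ and $\Psi(-u',-y')$ belong to the configuration, with $u,u'$ in the same cell. Apply (5.8) to these points in the directions $v=(u+u')/\|u+u'\|$ and $-v$, and add. Since $g$ is odd and the diameter is at most $2$, we get
$$y-y'\le\tfrac14\big(1+O(\sqrt\delta)\big)\|u-u'\|^2. \tag{5.9}$$

*Step 3: a region containing the configuration.* For each cell $U$, let $z_U$ be the mean of $\chi$ over $U$, rounded to $\delta\mathbb Z$. The mean equals $\chi(v)$ for some $v\in\overline U$. Apply (5.8) in the directions $\pm v$, and use $H\le1+g+\chi$. With $M=CL^2$, the configuration lies in
$$\Omega=K_{1/2}\cup\bigcup_U\Big(\Psi\big(U\times[-\tfrac12,z_U+M\delta]\big)\cup\Psi\big((-U)\times[-\tfrac12,-z_U+M\delta]\big)\Big).$$
The number of choices for the translation, for $g$ and for $(z_U)$ is $\exp(O(\ell^{-m}\log s))=e^{o(N)}$.

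By (5.7) and the oddness of $\gamma$,
$$|\Omega|-|K_1|\le\omega M\delta+2\sum_Uz_U\int_U\gamma+C\sum_U|U|z_U^2+o(\delta).$$
By (5.6), the last sum is at most $C\delta/k_0^2+o(\delta)$. The oscillation of $\gamma$ on a cell is $O(\ell\sqrt\delta)$, so
$$2\sum_Uz_U\int_U\gamma=\int_{\mathbb S}\chi\gamma+o(\delta)=o(\delta).$$
The last equality holds because $\gamma\in E$ and the projection of $\chi$ on $E$ has norm at most $\delta$. Hence
$$s(|\Omega|-|\mathbb B|)\le\big(2M+Ck_0^{-2}+o(1)\big)N. \tag{5.10}$$

*Step 4: the cost of the constraint.* For a regular cell $U$, consider the points $\Psi(u,y)$ and $\Psi(-u',-y')$ of $\Pi_s$ with $u,u'\in U$ and $y,y'\in[z_U-M\delta,z_U+M\delta]$. They lie in $\Omega$. Parametrize $U$ by $[0,L]^m$, and replace each height $y$ by $(y-z_U)/\delta$.

The relative errors in the charts, in (5.7) and in (5.9) are bounded by a positive power of $\delta$, and are therefore $o(L^{-3})$. We thus obtain two independent Poisson processes on $\Lambda$, with intensities between $1-CL^{-3}$ and $1$. By (5.9), they are compatible if $\operatorname{diam}(\Pi_s\cap\Omega)\le2$.

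Raise both intensities to one by adding independent points. No point is added with probability at least $e^{-CL^{-3}|\Lambda|}=e^{-o(L^m)}$. By Lemma 5.1, the probability of compatibility is therefore at most $\exp(L^m(\kappa_d-2M+o(1)))$.

Different cells are independent. There are $(1+O(L^{-3}))NL^{-m}$ regular cells, and $ML^{-3}\to0$. Consequently,
$$\mathbb P\big(\operatorname{diam}(\Pi_s\cap\Omega)\le2\big)\le\exp\big((\kappa_d-2M+o(1))N\big).$$
Combine this with (5.10), sum over the $e^{o(N)}$ choices, and let $k_0\to\infty$. $\blacksquare$

The next lemma requires no smoothness of $K$.

**Lemma 5.3** *Let convex bodies $K$ tend to $\mathbb B$ in Hausdorff distance. Then:*

(i) *eventually, $|e^{\lambda_Kr}p_r^K(x,y)-\varphi_K(x)\varphi_K(y)|\le Ce^{-cr}$ for all $x,y$ and all $r\ge1$;*

(ii) *$\varphi_K\le\varphi_{\mathbb B}+o(1)$ uniformly;*

(iii) *$\varphi_K(x)\le(\sqrt{2\rho}+o(1))\operatorname{dist}(x,\partial K)$, uniformly as this distance tends to zero.*

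**Proof.** (i) We have $(1-\varepsilon)\mathbb B\subset K\subset B'=(1+\varepsilon)\mathbb B$ with $\varepsilon\to0$. So the first two eigenvalues converge to those of $\mathbb B$. The claim follows from the eigenfunction expansion and the bound $p_1^K\le(2\pi)^{-d/2}$.

(ii) By the Cauchy–Schwarz inequality and (i),
$$\varphi_K(x)\le e^{\lambda_Kr}p_{2r}^{B'}(x,x)^{1/2}\le e^{(\lambda_K-\lambda_{B'})r}\big(\varphi_{B'}(x)^2+Ce^{-cr}\big)^{1/2}.$$
Let $K\to\mathbb B$, and then $r\to\infty$.

(iii) Take a supporting half-space of $K$ at a boundary point nearest to $x$, and let $Y(z)$ be the depth of a point $z$ in this half-space. Then $y:=Y(x)=\operatorname{dist}(x,\partial K)$, and $1-\|z\|\le Y(z)+o(1)$. By (ii) and Taylor's formula for $\varphi_{\mathbb B}$, we have $\varphi_K\le\sqrt{2\rho}\,Y+CY^2+o(1)$ on the half-space.

Let $(Y_r)$ be a linear Brownian motion started at $y$, and let $\sigma$ be its hitting time of zero. Killing on the boundary of the half-space instead of $\partial K$, we get
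$$\varphi_K(x)\le e^{\lambda_Kr}\,\mathbb E\big[\sqrt{2\rho}\,Y_r+CY_r^2+o(1);\ \sigma>r\big]\le e^{\lambda_Kr}\,y\Big(\sqrt{2\rho}+C(y+\sqrt r)+\frac{o(1)}{\sqrt r}\Big).$$
Let $K\to\mathbb B$ and $y\to0$, and then $r\to0$. $\blacksquare$

From now on, $t\to\infty$ and $s=\rho t$, with $\delta$ and $N$ as in (5.4). Thus $t\delta$ is a constant multiple of $N$. Divide $[0,t]$ into $n=\lfloor t\sqrt\delta\rfloor$ *blocks* of length $T$, separated and surrounded by $n+1$ *gaps* of length $G=(\log t)^2$. Then $T\sim\delta^{-1/2}$ and $nT\sim t$.

For a convex body $K$ and a function $\psi\ge0$ on $K$, define a measure on paths $\beta$ of duration $T$ by
$$\mathbf M_\psi(d\beta)=e^{\lambda_KT}\int_K\psi(x)\,\psi(\beta_T)\,\mathbf 1_{\{\beta\subset\operatorname{int}K\}}\,\mathbb P_x(d\beta)\,dx,$$
where $\mathbb P_x$ is Wiener measure. For $\psi=\varphi_K$, this is a probability, which we denote by $\mathbf M$. When $0\in\operatorname{int}K$, let $\|\cdot\|_K$ be the gauge of $K$, and call $r(x)=1-\|x\|_K$ the *depth* of $x$.

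The following lemma is a form of the Poisson clumping principle of Aldous (1989) that holds for events of exponentially small probability.

**Lemma 5.4** *Fix $a,\eta>0$ with $a/\eta$ an integer. Let $K=K_t\to\mathbb B$ be convex bodies, and let $\psi=\psi_t\ge0$ satisfy $\|\psi-\varphi_K\|_{L^2(K)}=O(\delta)$. Let $\mathcal L=\{0\le r\le a\delta\}$, and let $S$ denote the union of the ranges of $n$ paths. Put*
$$\mathsf b(v)=\mathbf M_\psi^{\otimes n}\big(\operatorname{diam}(S\cap\mathcal L)\le v\big),\qquad\mathsf p(v)=\mathbb P\big(\operatorname{diam}(\Pi_s\cap\mathcal L)\le v\big).$$
*Then $\mathsf b(2)\le e^{o(N)}\mathsf p(2+3\eta\delta)$ and $\mathsf p(2)\le e^{o(N)}\mathsf b(2+3\eta\delta)$.*

**Proof.** The gauges are convex and converge to the Euclidean norm. Hence, uniformly at their points of differentiability near $\mathbb S$,
$$\nabla\|x\|_K=x/\|x\|+o(1). \tag{5.11}$$
Fix a large $w$, and partition $\mathbb S$ into cells and their antipodes, with $\ell=w^2\delta$. For such a piece $U$ and $0<y\le a$, define the *column*
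$$D(U,y)=\{x\in K:\ x/\|x\|\in U,\ r(x)\le y\delta\}.$$
In this proof, $C$ may depend on $a$ and $\eta$, but not on $w$. We write $\epsilon$ for any quantity bounded by $(C/w+o(1))T\delta$.

*Step 1: hitting one column.* Let $0\le\chi\le1$ be a Lipschitz function that vanishes on $D=D(U,y)$. Then $\chi\varphi_K\in H_0^1(\operatorname{int}K\setminus\overline D)$, and
$$\tfrac12\int\|\nabla(\chi\varphi_K)\|^2-\lambda_K\int\chi^2\varphi_K^2=\tfrac12\int\|\nabla\chi\|^2\varphi_K^2.$$
The $\mathbf M$-probability of avoiding $\overline D$ is $e^{\lambda_KT}\langle\varphi_K,P_T\varphi_K\rangle$, where $P_T$ is the semigroup killed on $\partial K\cup\overline D$. Replace $\varphi_K$ by the smaller function $\chi\varphi_K$, and use $e^{-x}\ge1-x$ in the spectral theorem. This gives
$$\mathbf M(\beta\text{ hits }D)\le\int(1-\chi^2)\varphi_K^2+\frac T2\int\|\nabla\chi\|^2\varphi_K^2. \tag{5.12}$$

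Choose $\chi(x)=1-\vartheta(x/\|x\|)\,\zeta(r(x)/\delta)$, where
$$\vartheta(u)=\Big(1-\frac{\operatorname{dist}(u,U)}{w\delta}\Big)_+,\qquad\zeta(v)=\min\Big\{1,\ \frac{y(w-v)_+}{v(w-y)}\Big\}.$$
We have $\int_0^\infty\zeta'^2v^2\,dv=y/(1-y/w)$ and $\int_0^\infty\zeta^2v^2\,dv\le y^2w$. The first term of (5.12) is $o(T\delta\ell^m)$. By Lemma 5.3(iii) and (5.11), the second is at most
$$(\rho+o(1))\,T\Big(\frac{y\delta}{1-y/w}\int_{\mathbb S}\vartheta^2+y^2w\delta^3\int_{\mathbb S}\|\nabla\vartheta\|^2\Big).$$
For every cell, $\int\|\nabla\vartheta\|^2\le C\ell^m(w\delta)^{-2}$. Moreover, $\int\vartheta^2$ is at most $|U|+C\ell^m/w$ for the regular cells, and at most $C\ell^m$ for the others. Set
$$\alpha_U=\mathbf M(\beta\text{ hits }D(U,y)),\qquad\mu_U=\frac sn|D(U,y)|=(1+o(1))\,\rho T|U|y\delta.$$
We have shown that
$$\sum_U(\alpha_U-\mu_U)_+\le\epsilon. \tag{5.13}$$

*Step 2: the tip of a block.* Call the first point of minimal depth of $\beta$ its *tip*. Let $\alpha_U'\le\alpha_U$ be the $\mathbf M$-probability that the tip lies in $D(U,y)$. The first eigenvalue of $(1-y\delta)K$ is $\lambda_K(1-y\delta)^{-2}$, and $\rho\omega=2\lambda$. Therefore
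$$\sum_U\alpha_U'\ge1-\exp\Big(-T\lambda_K\big((1-y\delta)^{-2}-1\big)\Big)=\sum_U\mu_U+o(T\delta).$$
Together with (5.13), this gives
$$\sum_U|\alpha'_U-\mu_U|\le\epsilon,\qquad\sum_U(\alpha_U-\alpha_U')\le\epsilon. \tag{5.14}$$
With $y=a$, the second bound shows that a block hits two different columns with probability at most $\epsilon$.

*Step 3: discretization.* Cut each column $D(U,a)$ into *boxes*, at the depths $\eta\delta,2\eta\delta,\ldots$ For a set $A$, let $[A]$ be the union of the boxes that meet $A$ and of all deeper boxes in the same columns. Then $[A\cup A']=[A]\cup[A']$. We claim that, for large $t$,
$$\operatorname{diam}(A\cap\mathcal L)\le\operatorname{diam}[A]\le\max\{2,\ \operatorname{diam}(A\cap\mathcal L)+3\eta\delta\}. \tag{5.15}$$
The first inequality is clear. For the second, let $x,x'\in[A]$ satisfy $\|x-x'\|\ge2$, and put $e=(x-x')/\|x-x'\|$. Since $K\to\mathbb B$, we have $x=e+o(1)$ and $x'=-e+o(1)$. There is a point $\tilde x\in A\cap\mathcal L$ in the column of $x$ with $r(\tilde x)\le r(x)+\eta\delta$. As $\|x-\tilde x\|=O(\delta)$, (5.11) gives $\langle x-\tilde x,e\rangle\le\eta\delta+o(\delta)$. The same argument applies to $x'$ and $-e$, which proves (5.15).

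We now compare the laws of $[\beta]$ and $[\Pi_{s/n}]$. If $\beta$ hits at most one column, then $[\beta]$ is determined by the box of its tip. The process $\Pi_{s/n}$ has two or more points in $\mathcal L$ with probability $O(T^2\delta^2)=o(T\delta)$. Using (5.14) for $y=\eta,2\eta,\ldots,a$, we see that the law of $[\beta]$ under $\mathbf M$ is within $\epsilon$ of that of $[\Pi_{s/n}]$ in total variation norm.

The same holds under $\mathbf M_\psi$. Indeed, the kernel $e^{\lambda_KT}p_T^K$ is a contraction of $L^2(K)$, so the total variation norm of $\mathbf M_\psi-\mathbf M$ is $O(\delta)=o(T\delta)$.

*Step 4: comparison.* Let $\nu_1,\nu_2$ be these two laws, in either order. Each gives mass at least $\frac12$ to the empty set. If $F\ge0$ is nonincreasing for inclusion, then
$$\int F\,d\nu_1\le\int F\,d\nu_2+\epsilon F(\emptyset)\le(1+2\epsilon)\int F\,d\nu_2.$$
Apply this in each of the $n$ coordinates in turn, to the indicator that the union of $n$ sets has diameter at most $2+3\eta\delta$. The union of $n$ independent copies of $\Pi_{s/n}$ is $\Pi_s$. In view of (5.15), both inequalities of the lemma hold with the factor
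$$(1+2\epsilon)^n\le\exp\big((C/w+o(1))N\big).$$
Since $w$ is arbitrary, the lemma follows. $\blacksquare$

Let $X$ be a Brownian bridge of duration $t$ from $0$ to $0$. By scaling, with $t=4/x$, (3.1) is equivalent to
$$\log\mathbb P(\operatorname{diam}X\le2)=-\lambda t+(\kappa_d+o(1))N. \tag{5.16}$$
Fix $M$ and $\eta$ such that $M$ and $1/\eta$ are positive integers, and take $a=4M$. Suppose that $K\supset\frac12\mathbb B$ and $\operatorname{diam}K\le2+2M\delta$. Each point of $K\setminus\mathcal L$ is then the centre of a ball of radius $2M\delta$ contained in $K$. Hence
$$\text{every point of }K\setminus\mathcal L\text{ is within distance }2\text{ of every point of }K. \tag{5.17}$$

*Upper bound in (5.16).* By F1 with $\varepsilon=M\delta$, there is a convex body $K=K_t$, of diameter at most $2+2M\delta$, such that
$$\mathbb P(\operatorname{diam}X\le2)\le e^{CNM^{-m/2}}\;\mathbb P(X\subset\operatorname{int}K,\ \operatorname{diam}X\le2). \tag{5.18}$$
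The last probability is at most $Ct^{d/2}e^{-\lambda_K(t-1)}$, and $\liminf\lambda_K\ge\lambda$ by F2. It therefore suffices to treat sequences along which $\lambda_K\to\lambda$. Along such a sequence, $|K|\to|\mathbb B|$. By Blaschke's selection theorem and the equality case in F2, suitable translates of $K$ tend to $\mathbb B$. We translate $K$ and $X$ accordingly.

Let $\psi=\varphi_K+\delta$. This function is bounded, and Lemma 5.3(i) gives
$$p_G^K(x,y)\le e^{-\lambda_KG}\big(\varphi_K(x)\varphi_K(y)+\delta^2\big)\le e^{-\lambda_KG}\psi(x)\psi(y).$$
Keep the diameter constraint on the blocks only, and apply this bound on each gap. By the Markov property, Lemma 5.4, (5.17) and F2, the last probability in (5.18) is at most
$$Ct^{d/2}e^{-\lambda_Kt}\,\mathsf b(2)\le e^{-\lambda t+o(N)}\,e^{s(|K|-|\mathbb B|)}\,\mathbb P\big(\operatorname{diam}(\Pi_s\cap K)\le2+3\eta\delta\big).$$
Shrink space by the factor $1+3\eta\delta/2$, and put $s'=s(1+3\eta\delta/2)^d$. The product of the last two factors is at most $e^{(s'-s)|\mathbb B|}Z_{s'}(2\mathbb B)$. By Lemma 5.2(ii), this is at most $\exp((\kappa_d+C\eta+o(1))N)$, with $C$ depending only on $d$. Letting $\eta\to0$ and $M\to\infty$ gives the upper bound.

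*Lower bound in (5.16).* Take
$$K=(1+M\delta)\mathbb B,\qquad K'=(1-a\delta)K,\qquad\psi=(\varphi_{K'}-\delta)_+.$$
Since $\varphi_{\mathbb B}$ is Lipschitz, $\|\psi-\varphi_K\|_\infty=O(\delta)$. Also $\psi(0)\ge c$. Lemma 5.3(i) gives
$$p_G^{K'}(x,y)\ge e^{-\lambda_{K'}G}\big(\varphi_{K'}(x)\varphi_{K'}(y)-\delta^2\big)_+\ge e^{-\lambda_{K'}G}\psi(x)\psi(y).$$
Require $X$ to stay in $\operatorname{int}K'$ on the gaps and in $\operatorname{int}K$ on the blocks. We have
$$(\lambda_{K'}-\lambda_K)(n+1)G=O(NG/T)=o(N),\qquad\lambda_K=\lambda-\rho(|K|-|\mathbb B|)+O(\delta^2).$$
By (5.17), Lemma 5.4 and Lemma 5.2(i),
$$\mathbb P(\operatorname{diam}X\le2+3\eta\delta)\ge e^{-\lambda_Kt-o(N)}\,\mathsf b(2+3\eta\delta)\ge e^{-\lambda t-o(N)}Z_s(K)\ge e^{-\lambda t+(\kappa(M)-o(1))N}.$$
By scaling, the left side is the probability in (5.16) at time $t(1+3\eta\delta/2)^{-2}=t-O(\eta N)$. This time runs through all large values. Letting $\eta\to0$ and $M\to\infty$ gives the lower bound.

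For Brownian motion, the factor $(2\pi t)^{d/2}$ is absent and the last endpoint is integrated over the body. This changes the estimates by polynomial factors only. $\blacksquare$

### 5.2 Proof of Theorem 3.2

Here $m=1$. We first write $\Xi$ as an integral over staircases. Its weights are those of the transfer operator of den Hollander *et al.* (2026), in other coordinates.

**Lemma 5.5** *For $0<x_0<\cdots<x_k<L$ and $0<c_1<\cdots<c_k<L$, let $c(x)$ equal $0$ on $[0,x_0)$, $c_i$ on $[x_{i-1},x_i)$, and $L$ on $[x_k,L]$. Define*
$$\Xi^\circ(L)=\sum_{k\ge0}\int\prod_{i=1}^k(x_i-x_{i-1})\,\exp\Big(-\frac12\int_0^L(x-c(x))^2dx\Big)\,dx_0\cdots dx_k\,dc_1\cdots dc_k.$$
*Then $L^{-1}\log\Xi^\circ(L)\to\kappa_2$.*

**Proof.** For almost every nonempty $A$, the graph of $h=h_A$ over $[0,L]$ consists of arcs of parabolas. Their vertices $(x_i,y_i)\in A$ satisfy $x_0<\cdots<x_k$, and consecutive arcs meet at points $c_1<\cdots<c_k$. The other points of $A$ are only required to lie below the graph of
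$$g(x)=\min_{0\le u\le L}\big(h(u)+\tfrac12(x-u)^2\big),$$
and this minimum is attained at $u=c(x)$. Continuity of $h$ at $c_i$ reads
$$y_i-y_{i-1}=(x_i-x_{i-1})\Big(\frac{x_i+x_{i-1}}2-c_i\Big).$$
Hence $dy_0\cdots dy_k=\prod_i(x_i-x_{i-1})\,dh(0)\,dc_1\cdots dc_k$. If $\Lambda$ contains the graphs of $g$ and $h$, integrating over $A'$ and the other points of $A$, and multiplying by $e^{-|\Lambda|}$, gives the factor $\exp(-\int_0^L(h-g))$.

Follow the completed graph $(x,c)$ of $c(\cdot)$ from $(0,0)$ to $(L,L)$, and put $v=x-c$. Along this staircase, $g(x)-h(c)=v^2/2$ and $dg=v\,dx$. Since $v$ vanishes at both ends,
$$\int h\,dc-\int g\,dx=-\int g\,dv-\int\frac{v^2}2\,dc=\int v\,dg-\int\frac{v^2}2(dx-dv)=\int\frac{v^2}2\,dx.$$
Both $g$ and $h$ stay within $L^2$ of $h(0)$. Therefore, for an interval $\mathcal I$ such that $\mathcal I+[-L^2,L^2]\subset[-M,M]$, the pairs with $h_A(0)\in\mathcal I$ contribute exactly $|\mathcal I|\,\Xi^\circ(L)$ to $\Xi(L,M)$. In particular, $\Xi^\circ(L)\le\Xi(L,L^2+1)$.

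Conversely, embed $\Xi(L,L)$ in a much taller box, as in (5.2). Require in addition that $A$ have a point with height in $[-L-1,-L]$. This multiplies the contribution by $1-e^{-L}$, and it forces $-L-1-L^2/2\le h_A(0)\le L$. Hence
$$(1-e^{-L})\,\Xi(L,L)\le(L^2/2+2L+1)\,\Xi^\circ(L).$$
Lemma 5.1 concludes the proof. $\blacksquare$

It remains to show that $\int_0^\infty e^{-\tau L}\Xi^\circ(L)\,dL$ is infinite for $0<\tau<\tau^*$ and finite for $\tau>\tau^*$. Put $\Phi_\tau(v)=\tau v+v^3/6$, and define
$$R_\tau f(v)=\int_v^\infty e^{\Phi_\tau(v)-\Phi_\tau(v')}f(v')\,dv',\qquad If(v)=\int_{-\infty}^vf,$$
$$\mathcal T_\tau=IR_\tau^2,\qquad f_\tau=I\big(e^{\Phi_\tau}\mathbf 1_{(-\infty,0)}\big).$$
The function $v=x-c(x)$ starts at zero, grows at unit speed, jumps down at $x_0,\ldots,x_k$, and ends at zero. Use its values before and after the jumps as integration variables, in place of $(x_0,\ldots,x_k,c_1,\ldots,c_k,L)$. The Jacobian is one. The kernel of $R_\tau^2$ is $(v'-v)_+e^{\Phi_\tau(v)-\Phi_\tau(v')}$, which accounts for the factors $x_i-x_{i-1}$. We obtain
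$$\int_0^\infty e^{-\tau L}\,\Xi^\circ(L)\,dL=\sum_{k\ge0}\big(R_\tau\mathcal T_\tau^kf_\tau\big)(0). \tag{5.19}$$
We omit the index when $\tau=\tau^*$. The next lemma is where the quartic oscillator enters.

**Lemma 5.6** *There is a continuous function $F$ such that $\mathcal TF=F$ and $c\min(1,e^\Phi)\le F\le C\min(1,e^\Phi)$.*

**Proof.** Let $q=\Phi'=\tau^*+v^2/2$ and $V=q^2/4-3v/2$. Let $\psi>0$ be the ground state of (2.3), so that $\psi''=V\psi$. By the Liouville–Green theorem (Olver (1974), Chapter 6), at each end of the line $\psi$ is asymptotic to a positive multiple of $V^{-1/4}\exp(-|\int^v\sqrt V|)$. Moreover, $\sqrt V=q/2-3/v+O(|v|^{-3})$. Therefore $w=e^{\Phi/2}\psi$ satisfies
$$w''-qw'+vw=0,\qquad w\sim cv^2\ \text{ at }+\infty,\qquad w\sim c'v^{-4}e^\Phi\ \text{ at }-\infty.$$
Set $F=Rw$. These asymptotics give the two-sided bound on $F$.

Let $\mathcal A=d/dv-q$, so that $\mathcal AR=-\mathrm{Id}$. Differentiating $\mathcal AF=-w$ gives $\mathcal AF'=vF-w'$. Applying $\mathcal A$ once more,
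$$\mathcal A^2F'=F-(w''-qw'+vw)=F=\mathcal A^2R^2F.$$
Thus $F'-R^2F=(a+bv)e^\Phi$ for some constants $a,b$. The left side grows at most polynomially at $+\infty$, so $a=b=0$. Since $F(-\infty)=0$, we get $F=IR^2F$. $\blacksquare$

The kernels of $R_\tau$ and $\mathcal T_\tau$ decrease with $\tau$. The function $f_\tau$ is constant on $[0,\infty)$, and is of order $e^{\Phi_\tau(v)}/(1+v^2)$ on $(-\infty,0]$.

Let $0<\tau<\tau^*$. Then $f_\tau\ge cF$ and $\mathcal T_\tau F\ge F$. Every term of (5.19) is at least $c(R_\tau F)(0)>0$, so the series diverges.

Let $\tau>\tau^*$. Then $f_\tau\le CF$. The ratio $\mathcal T_\tau F/F$ is continuous and less than one everywhere. At $+\infty$, it tends to $\int R_\tau^2F/\int R^2F<1$. Since $e^{-\Phi}F$ is bounded, $R_\tau^2F\le C(\tau-\tau^*)^{-2}e^\Phi$, so the ratio tends to zero at $-\infty$. Its supremum is therefore less than one, and (5.19) converges.

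By Lemma 5.5, $\kappa_2=\tau^*$. The expansion follows from (3.1) with $\omega=2\pi$. $\blacksquare$

### 5.3 Proof of Theorem 3.3

Let $\sigma^2=\Theta(1-\Theta)$, where $\Theta$ is the time between the minimum and the maximum of $W_1$. Define a measure on $(0,\infty)$ by
$$\nu(A)=\frac\omega2\,\mathbb E\Big[\Big(\frac{Q_1}{2\pi\sigma^2}\Big)^{m/2};\ Q_1\in A\Big].$$
It is locally finite by F4.

**Lemma 5.7** *For every Borel set $A\subset(0,\infty)$, $\mathbb P(Q_d\in A)\le\nu(A)$.*

**Proof.** Let $i$ range over the pairs $\tau_1<\tau_2$ of a dyadic grid of $[0,1)$. Let $Z_i$ be the corresponding increment of $W_d$, let $\zeta_i$ be its first coordinate, and let $\sigma_i^2=\operatorname{Var}\zeta_i$. If $i$ maximizes $\|Z_i\|$, then
$$|\langle Z_k,Z_i\rangle|\le\|Z_i\|^2\qquad\text{for all }k.$$
By rotation invariance and independence of the coordinates, the probability of this event given $\|Z_i\|=r$ equals
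$$\mathbb P\big(\max_k|\zeta_k|\le r\ \big|\ |\zeta_i|=r\big).$$
The density of $\|Z_i\|$ at $r$ is that of $|\zeta_i|$ multiplied by $\frac\omega2(r^2/(2\pi\sigma_i^2))^{m/2}$.

Let $i^*$ maximize $\|Z_i\|$, and let $i^\circ$ be the almost surely unique maximizer of $|\zeta_i|$. Summing over $i$, we obtain, for all functions $F,\chi\ge0$,
$$\mathbb E\big[F(\|Z_{i^*}\|^2)\chi(\sigma_{i^*}^2)\big]\le\frac\omega2\,\mathbb E\Big[F(\zeta_{i^\circ}^2)\chi(\sigma_{i^\circ}^2)\Big(\frac{\zeta_{i^\circ}^2}{2\pi\sigma_{i^\circ}^2}\Big)^{m/2}\Big].$$
Take $F$ continuous with compact support. Take $\chi\le1$ continuous, nondecreasing and zero near the origin. As the grid is refined, bounded convergence shows that the right side has a limit at most $\int F\,d\nu$. On the left, $\|Z_{i^*}\|^2\to Q_d$ and $\liminf\sigma^2_{i^*}>0$ almost surely, by continuity of the path. Apply Fatou's lemma and let $\chi\uparrow1$ on $(0,\infty)$. This gives $\mathbb EF(Q_d)\le\int F\,d\nu$. $\blacksquare$

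For $r^2\ge3$, the terms with $k\ge1$ in $g_r(t)$ are positive. Their sum is less than $9\cdot10^{-5}$ times the term $k=0$, and this ratio tends to zero as $r\to\infty$, uniformly in $t$. Keeping only $k=0$ in F4 gives the density
$$\frac4{\sqrt{2\pi}\,\sigma^3}\Big(\frac{r^4-r^2}{\sigma^2}+1\Big)e^{-r^2/(2\sigma^2)},\qquad\sigma^2=t(1-t).$$
Put $v=r^2$ and $z=r(2t-1)/\sigma$. Then $r^2/\sigma^2=4v+z^2$ and, for fixed $r$, $dz=r\,dt/(2\sigma^3)$. It follows that, on $[3,\infty)$, the density of $\nu$ lies between $k_d$ and $1.0002\,k_d$. With Lemma 5.7, this proves (3.2). As $v\to\infty$, this density is equivalent to
$$k_d(v)\sim8\omega(2/\pi)^{m/2}v^{(d+1)/2}e^{-2v}. \tag{5.20}$$

It remains to show that Lemma 5.7 loses nothing in the tail. For $u\in\mathbb R^d$, let $R_u$ be the range of $\langle W_d,u\rangle$. Put $\theta=x^{-3/4}$, and let $\mathcal E$ be the event that
$$R_u^2+R_{u'}^2\ge x(1+\sin\theta)\quad\text{for some orthonormal pair }(u,u').$$
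For a fixed pair, $R_u^2$ and $R_{u'}^2$ are independent copies of $Q_1$. By (1.2), their sum exceeds $y\ge1$ with probability at most $Cy^3e^{-2y}$.

The map $(u,u')\mapsto(R_u^2+R_{u'}^2)^{1/2}$ is $\sqrt{Q_d}$-Lipschitz, and its maximum over orthonormal pairs is at least $\sqrt{Q_d}$. On a $(1/x)$-net of these pairs, it therefore reaches $1-1/x$ times its maximum. A union bound gives, for large $x$,
$$\mathbb P(\mathcal E)\le x^C\exp(-2x-x^{1/4})=o(e^{-2x}).$$

Outside $\mathcal E$, any two increments of squared length larger than $x$ span lines that make an angle less than $\theta$. Indeed, suppose that this angle is $\alpha\in[\theta,\pi/2]$. The orthonormal pair in their plane with the same bisector satisfies
$$\min(R_u^2,R_{u'}^2)\ge x\cos^2(\pi/4-\alpha/2)=x(1+\sin\alpha)/2,$$
so $\mathcal E$ occurs.

Let $U$ be uniform on $\mathbb S$ and independent of $W_d$. For $v>x$, let $h_x(v)$ be the probability that $U$ makes an angle at most $\arccos\sqrt{x/v}+\theta$ with a fixed line, and let $h_x(v)=0$ for $v\le x$. If $R_U^2>x$ and $\mathcal E$ fails, then $U$ lies within this angle, taken at $v=Q_d$, of the direction of a diameter. Hence, by (1.2),
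$$(8+o(1))\,xe^{-2x}=\mathbb P(R_U^2>x)\le\mathbb Eh_x(Q_d)+o(e^{-2x}). \tag{5.21}$$

For fixed $y>0$,
$$x^{m/2}h_x(x+y)\longrightarrow\frac{2(\pi y)^{m/2}}{\omega\,\Gamma(1+m/2)},$$
and the left side is at most $C(1+y)^{m/2}$. By (5.20) and dominated convergence, $\int h_x\,d\nu\sim8xe^{-2x}$.

Let $\nu'$ be $\nu$ minus the law of $Q_d$. It is a nonnegative measure by Lemma 5.7, and (5.21) gives $\int h_x\,d\nu'=o(xe^{-2x})$. Since $h_x\ge cx^{-m/2}$ on $[x+1,\infty)$, we conclude that
$$\nu'([x+1,\infty))=o\big(x^{(d+1)/2}e^{-2x}\big).$$
Together with (5.20), this proves (3.3). $\blacksquare$
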